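# A HAHN–BANACH THEOREM FOR EFFICIENT SUBGRADIENTS WITH HILBERT DOMAIN AND NORMAL ORDERING CONE, AND ITS LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a continuous convex operator from a Hilbert space of arbitrary dimension into a Banach space ordered by a closed normal cone has an efficient (Pareto) subgradient at every point. Neither order completeness nor a strictly positive functional is required. The theorem extends to connected convex set-valued mappings, at the least element of a value, and it is false without normality. We then admit all Banach spaces as domains. If the range is an order unit space not containing $\ell_\infty$, the set-valued statement holds exactly when a strictly positive functional exists. If this range is also the self-adjoint part of a unital $C^*$-algebra, the condition is necessary already for sublinear operators. A second criterion produces Lipschitz sublinear operators into $\ell_\infty/c_0$, and into the bounded Borel functions on $[0,1]$, with no efficient subgradient at any point. A one-sided composition rule with efficient multipliers is derived.

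**Keywords.** Cone-convex set-valued mappings; Efficient subd\ifferential; Hahn–Banach theorem; Normal cone; Strictly positive functional.

**2020 Mathematics Subject Classification.** 46A22, 46B40, 90C29, 90C48.

## 1. INTRODUCTION

Four subdifferentials are attached to a cone-convex mapping: strong, proper, efficient and weak. The efficient one expresses Pareto optimality itself and goes back, in finite dimensions, to Tanino and Sawaragi [16]. Yet the calculus of El Maghri and Laghdir [8] rests on scalarization, as do the set-valued sum and composition rules of Echchaabaoui and Laghdir [6, 7]. These rules concern weak and proper subgradients. In [7], the efficient subdifferential is defined and then left aside. A basic question precedes any calculus for it: *does a continuous convex operator have an efficient subgradient?*

Two sufficient conditions are classical, and both work by producing a stronger object.

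- A strictly positive functional produces proper subgradients. Such a functional exists whenever the range is a separable Banach space with a closed pointed cone, so the question concerns nonseparable ranges.
- Completeness or compactness properties of the order produce strong subgradients; see Valadier [18], Zowe [20], Fel'dman [9], Borwein [5] and Németh [13]. Some restriction is unavoidable. The operator Hahn–Banach extension property is equivalent to the least upper bound property [4, 17], and continuous sublinear operators may lack strong subgradients [12].

Weak subgradients exist for solid cones (cf. [8, 19]), but they need not be efficient.

This paper gives an existence theorem that needs neither classical condition. If the domain is a Hilbert space, or $\ell_p(\Gamma)$ with $1<p<\infty$, then normality of the cone suffices (Theorem 3.1). This covers every Banach lattice and the self-adjoint part of every $C^*$-algebra. The subgradient is a transfinite sum of rank-one operators, and it exists in cases where the strong and proper subdifferentials are both empty.

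For unrestricted domains the answer is negative. Theorem 4.1 shows that, for a unital $C^*$-algebra not containing $\ell_\infty$, a strictly positive functional is also necessary. For set-valued mappings, this holds in every order unit space not containing $\ell_\infty$. Theorem 4.2 gives an exact criterion for a further class of ranges. To our knowledge, neither the existence theorem nor these converses have been obtained before.

Section 2 fixes the notation and recalls the results that we use. Section 3 contains the existence theorem and examples showing the role of its hypotheses. Section 4 proves the converses, and Section 5 treats composite mappings.

## 2. PRELIMINARIES

Unless stated otherwise, $X$ and $Y$ are real Banach spaces and $Y_+\subset Y$ is a closed convex pointed cone. We write $y_1\le y_2$ if $y_2-y_1\in Y_+$, and $y_1\lneqq y_2$ if moreover $y_1\ne y_2$. Put
$$Y_+^*:=\{\nu\in Y^*:\ \nu\ge0\text{ on }Y_+\},\qquad Y_+^{s*}:=\{\nu\in Y^*:\ \nu>0\text{ on }Y_+\setminus\{0\}\},$$
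and $I:=\{\nu\in Y_+^*:\|\nu\|\le1\}$.

The cone is *normal*, with constant $n_Y$, if $0\le u\le v$ implies $\|u\|\le n_Y\|v\|$. Separation gives $\operatorname{dist}(-k,Y_+)=\sup_{\nu\in I}\nu(k)$. Hence a normal cone satisfies
$$\|k\|\le n_Y\sup_{\nu\in I}\nu(k),\qquad k\in Y_+.\tag{2.1}$$

We call $Y$ an *order unit space* if $Y_+$ is normal and has an interior point $e\neq0$. It then carries the equivalent norm $\|y\|=\inf\{t>0:-te\le y\le te\}$. The *states* are the $\nu\in Y_+^*$ with $\nu(e)=1$. They determine the order, and $\|y\|=\max_\nu|\nu(y)|$ over the states.

The unit vectors of spaces of functions on a set $\Gamma$ are denoted by $1_\gamma$, and $c(\Gamma):=c_0(\Gamma)+\mathbb R\mathbf 1$. "Contains" refers to an isomorphic copy.

A mapping $F:X\rightrightarrows Y$ is *$Y_+$-convex* if $\operatorname{epi}F:=\{(x,y):y\in F(x)+Y_+\}$ is convex. It is *connected* at $\bar x$ if it has a continuous selection on a neighborhood of $\bar x$.

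**Definition 2.1.** [6, 7] For $\bar y\in F(\bar x)$ and $\varepsilon\in Y_+$, the strong and efficient $\varepsilon$-subdifferentials are
$$\partial^s_\varepsilon F(\bar x,\bar y):=\{T\in L(X,Y):\ T(x-\bar x)\le y-\bar y+\varepsilon\ \text{ for all }(x,y)\in\operatorname{gr}F\},$$
$$\partial^e_\varepsilon F(\bar x,\bar y):=\{T\in L(X,Y):\ y-\bar y+\varepsilon\lneqq T(x-\bar x)\ \text{ for no }(x,y)\in\operatorname{gr}F\}.$$
We omit $\varepsilon$ when it is $0$, and $\bar y$ when $F$ is single-valued.

We work with the condition
$$(\mathrm H)\qquad F\text{ is }Y_+\text{-convex and connected at }\bar x,\quad\text{and}\quad \bar y\in F(\bar x)\subseteq\bar y-\varepsilon+Y_+.$$
It holds with $\varepsilon=0$ for every convex operator that is defined and continuous near $\bar x$.

**Lemma 2.1.** *Under* (H), *there are $L>0$ and functionals $a_\nu\in X^*$, $\nu\in Y_+^*$, such that $\|a_\nu\|\le L\|\nu\|$ and*
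$$a_\nu(x-\bar x)\le\nu(y-\bar y+\varepsilon),\qquad(x,y)\in\operatorname{gr}F.$$
*An operator $T\in L(X,Y)$ belongs to $\partial^e_\varepsilon F(\bar x,\bar y)$ provided that, for $x\in X$ and $k\in Y_+$,*
$$\big[\,a_\nu(x)\le\nu(Tx-k)\quad\forall\nu\in Y_+^*\,\big]\ \Longrightarrow\ k=0.\tag{2.2}$$

*Proof.* Choose a selection $h$ and $r,M>0$ with $\|h(x)-\bar y+\varepsilon\|\le M$ for $\|x-\bar x\|\le r$. The function
$$\varphi_\nu(x):=\inf\{\nu(y-\bar y+\varepsilon):y\in F(x)\}$$
is convex, nonnegative at $\bar x$, and at most $M\|\nu\|$ on this ball. Thus it is proper and continuous at $\bar x$. Any $a_\nu\in\partial\varphi_\nu(\bar x)$ satisfies $a_\nu(x-\bar x)\le\varphi_\nu(x)$, and we may take $L=M/r$.

If $y\in F(x)$ and $y-\bar y+\varepsilon=T(x-\bar x)-k$ with $k\in Y_+$, then (2.2), applied to $x-\bar x$, gives $k=0$. □

**Remark 2.1.** If $\mu\in Y_+^{s*}$ and $\mu(y_0)=1$, then $Tx:=a_\mu(x)y_0$ satisfies (2.2). This is the classical scalarization argument.

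The next two theorems are used in Section 4.

**Theorem 2.1.** ([15]; see also [11]) *Let $\Gamma$ be an infinite set.*

(i) *Let $(m_\gamma)_{\gamma\in\Gamma}$ be a bounded family of nonnegative finitely additive measures on the subsets of $\Gamma$, and let $\eta>0$. There is $\Gamma'\subseteq\Gamma$ with $|\Gamma'|=|\Gamma|$ and $m_\gamma(\Gamma'\setminus\{\gamma\})<\eta$ for all $\gamma\in\Gamma'$.*

(ii) *If $R\in L(\ell_\infty(\Gamma),Y)$ and $\inf_\gamma\|R1_\gamma\|>0$, then $Y$ contains $\ell_\infty(\Gamma)$.*

**Theorem 2.2.** [1, 14] *Let $S$ be a bounded linear operator from the self-adjoint part of a unital $C^*$-algebra into a Banach space. Suppose that $Sx_n\to0$ for every bounded sequence of pairwise orthogonal self-adjoint elements. Then there is a positive functional $\psi$ such that $Sk=0$ whenever $k\ge0$ and $\psi(k)=0$.*

Indeed, by Pfitzner's criterion [14], $S^*$ maps the dual unit ball to a relatively weakly compact set. Akemann's theorem [1] gives $\psi\ge0$ such that all members of this set vanish at $x$ whenever $\psi(x^*x+xx^*)=0$. Finally, $\psi(k^2)\le\|k\|\psi(k)$ for $k\ge0$.

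## 3. EXISTENCE

The main step is a statement about linear inequalities. Its proof uses a countable closing-off argument of the kind familiar from Amir and Lindenstrauss [3].

**Lemma 3.1.** *Let $X=\ell_p(\Gamma)$ with $1<p<\infty$, and let $Y_+$ be normal. Let $a_\nu\in X^*$ satisfy $\|a_\nu\|\le L$ for $\nu\in I$. There is $T\in L(X,Y)$ with $\|T\|\le4n_YL$ such that, for $x\in X$ and $k\in Y_+$,*
$$\big[\,a_\nu(x)\le\nu(Tx-k)\quad\forall\nu\in I\,\big]\ \Longrightarrow\ k=0.$$

*Proof.* Call $(x,y)$ a *descent pair* if $y\in Y_+\setminus\{0\}$ and
$$a_\nu(x)+\nu(y)\le0,\qquad\forall\nu\in I.\tag{3.1}$$
Necessarily $x\ne0$. We construct disjoint nonempty countable sets $\Gamma_\alpha\subseteq\Gamma$ by transfinite recursion. At stage $\alpha$, put
$$\Delta_\alpha:=\bigcup_{\beta<\alpha}\Gamma_\beta,\qquad N_\alpha:=\ell_p(\Gamma\setminus\Delta_\alpha).$$
We stop at the first ordinal $\tau$ for which no descent pair has its first component in $N_\tau$. This must happen, because the sets $\Gamma_\alpha$ are disjoint and nonempty.

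*Step 1. A descent pair of least norm.* Suppose that we have not stopped at $\alpha$, and fix the second component $y$ of a descent pair whose first component lies in $N_\alpha$. The solutions $x\in N_\alpha$ of (3.1) form a nonempty closed convex set not containing $0$. Take its element of least norm and rescale the pair. We obtain a descent pair $(x_\alpha,y_\alpha)$ with $x_\alpha\in N_\alpha$ and $\|x_\alpha\|=1$, such that (3.1) with $y=y_\alpha$ has no solution in
$$V:=\{x\in N_\alpha:\|x\|\le1/2\}.$$

Since $V$ is weakly compact, finitely many of these inequalities already have no common solution in $V$. Let $\nu_1,\dots,\nu_j$ be their indices. The compact convex set $\{(a_{\nu_i}(x)+\nu_i(y_\alpha))_{i\le j}:x\in V\}$ misses $-\mathbb R^j_+$. Strict separation gives $t_1,\dots,t_j\ge0$ with
$$\frac12\Big\|\sum_it_i\,a_{\nu_i}|_{N_\alpha}\Big\|<\sum_it_i\,\nu_i(y_\alpha).\tag{3.2}$$

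*Step 2. The block $\Gamma_\alpha$.* We choose countable sets $\Gamma_\alpha\subseteq\Gamma\setminus\Delta_\alpha$ and $I_\alpha\subseteq I$ such that:

(a) $\operatorname{supp}x_\alpha\subseteq\Gamma_\alpha$ and $\nu_1,\dots,\nu_j\in I_\alpha$;

(b) $\operatorname{supp}a_\nu\subseteq\Delta_\alpha\cup\Gamma_\alpha$ for every $\nu\in I_\alpha$;

(c) the points $\big((a_\nu(1_\gamma))_{\gamma\in\Gamma_\alpha},\nu(y_\alpha)\big)$ with $\nu\in I_\alpha$ are dense among those with $\nu\in I$, for the product topology of $\mathbb R^{\Gamma_\alpha}\times\mathbb R$.

To do so, start from (a) and alternate two operations countably often. First add countably many functionals, so that (c) holds for the current countable set of coordinates. Then add the coordinates outside $\Delta_\alpha$ on which the corresponding $a_\nu$ are supported. The unions satisfy (c), because a basic neighborhood involves only finitely many coordinates.

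The inequality (3.2) is strict. Hence there are summable weights $t_\nu>0$, $\nu\in I_\alpha$, for which it remains true with both sums taken over $I_\alpha$. Let $Q_\alpha$ be the coordinate projection onto $\ell_p(\Gamma_\alpha)$, and put
$$w_\alpha(x):=\frac{\sum_{\nu\in I_\alpha}t_\nu\,a_\nu(Q_\alpha x)}{\sum_{\nu\in I_\alpha}t_\nu\,\nu(y_\alpha)}.\tag{3.3}$$
Then $|w_\alpha(x)|\le2\|Q_\alpha x\|$. This completes stage $\alpha$.

*Step 3. The operator.* Let $c=(c_\alpha)_{\alpha<\tau}$ be nonnegative and finitely supported. The vectors $x_\alpha$ are normalized and disjointly supported, so (3.1) gives
$$\nu\Big(\sum c_\alpha y_\alpha\Big)\le-a_\nu\Big(\sum c_\alpha x_\alpha\Big)\le L\|c\|_p,\qquad\nu\in I.$$
By (2.1), $\|\sum c_\alpha y_\alpha\|\le n_YL\|c\|_p$. For coefficients of arbitrary signs, the same bound holds with an extra factor $2$. Since $\|(w_\alpha(x))_\alpha\|_p\le2\|x\|$, the series
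$$Tx:=\sum_{\alpha<\tau}w_\alpha(x)\,y_\alpha$$
converges unconditionally and $\|T\|\le4n_YL$. Also, $T$ vanishes on $N_\tau$.

Put $b_\nu:=a_\nu-\nu\circ T$. If $\nu\in I_\alpha$ and $\alpha<\beta<\tau$, then $a_\nu(x_\beta)=0$ by (b). Now (3.1) and $y_\beta\ge0$ force $\nu(y_\beta)=0$. Consequently,
$$b_\nu=0\ \text{ on }N_{\alpha+1},\qquad\nu\in I_\alpha.\tag{3.4}$$

*Step 4. Verification.* Suppose that $k\in Y_+$ and $b_\nu(x)\le-\nu(k)$ for all $\nu\in I$. We prove by induction on $\alpha<\tau$ that
$$b_\nu(Q_\alpha x)=0,\qquad\forall\nu\in I.\tag{3.5}$$

Assume this for all $\beta<\alpha$. By (3.4), $b_\nu(Q_\alpha x)=b_\nu(x)\le0$ for $\nu\in I_\alpha$. On the other hand,
$$b_\nu(Q_\alpha x)=a_\nu(Q_\alpha x)-w_\alpha(x)\,\nu(y_\alpha),\qquad\nu\in I,\tag{3.6}$$
and so $\sum_{\nu\in I_\alpha}t_\nu b_\nu(Q_\alpha x)=0$ by (3.3). All the weights are positive, so every term vanishes. Since the $a_\nu$ are uniformly bounded, the right side of (3.6) depends continuously on the point listed in (c). Density gives (3.5).

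Finally, let $x':=x-\sum_{\alpha<\tau}Q_\alpha x\in N_\tau$. By (3.5),
$$a_\nu(x')=b_\nu(x')=b_\nu(x)\le-\nu(k),\qquad\nu\in I.$$
If $k\ne0$, then $(x',k)$ is a descent pair, contrary to the choice of $\tau$. □

**Theorem 3.1.** *Let $X$ be a Hilbert space, or $\ell_p(\Gamma)$ with $1<p<\infty$. Let $Y$ be a Banach space ordered by a closed normal cone.*

(i) *If $F:X\rightrightarrows Y$ satisfies* (H), *then $\partial^e_\varepsilon F(\bar x,\bar y)\ne\emptyset$.*

(ii) *A continuous $Y_+$-convex operator $F:X\to Y$ has an efficient subgradient at every $\bar x$. If $F$ is $L$-Lipschitz near $\bar x$, there is one of norm at most $4n_YL$.*

*Proof.* Every Hilbert space is isometric to some $\ell_2(\Gamma)$. Apply Lemmas 2.1 and 3.1. In the Lipschitz case, take $M=Lr$ in the proof of Lemma 2.1. □

For sublinear operators we obtain the usual form of a Hahn–Banach theorem.

**Corollary 3.1.** *Let $X,Y$ be as in Theorem 3.1, and let $P:X\to Y$ be continuous and sublinear. There is $T\in L(X,Y)$ such that $P(x)\le Tx$ holds only when $P(x)=Tx$.*

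In the following examples, $\Gamma$ is uncountable. We use an elementary fact: an operator on $\ell_p(\Gamma)$, $1<p<\infty$, with separable range vanishes at some $1_\gamma$. Indeed, countably many functionals separate the points of its range, and each of them, composed with the operator, has countable support.

**Example 3.1** (The classical arguments do not apply). Let $X=\mathbb R\times\ell_2(\Gamma)$ and $Y=C[-1,1]\times c(\Gamma)$, ordered pointwise. Put $F(t,x):=(|t-\cdot|,x)$.

A strong subgradient at $0$ would give a continuous function equal to $-\operatorname{sign}s$ for $s\ne0$, so there is none. There is no Henig proper subgradient, because a dilating cone yields an element of $Y_+^{s*}$, which is empty here. Since $F(0,-1_\gamma)\lneqq F(0,0)$ for all $\gamma$, no efficient subgradient at $0$ has separable range. Nevertheless, $\partial^eF(0)\ne\emptyset$.

**Example 3.2** (Normality cannot be omitted). Let $X=\ell_2(\Gamma)$, and let $Y$ be its Lipschitz-free space, with the canonical isometry $\delta:X\to Y$. The dual of $Y$ consists of the Lipschitz functions vanishing at $0$. For bounded nets in this dual, weak$^*$ convergence is pointwise convergence. Godefroy and Kalton [10, Section 4] showed that weakly compact subsets of $Y$ are separable.

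Let $\mathcal C$ consist of the convex, coordinatewise nondecreasing functions in $Y^*$, and put
$$Y_+:=\{y\in Y:\ \langle\phi,y\rangle\ge0\quad\forall\phi\in\mathcal C\}.$$
This cone is closed. To see that it is pointed, let $g$ be a smooth compactly supported function of finitely many coordinates $x_1,\dots,x_n$, with $g(0)=0$. The function
$$\phi(x):=\Big(1+\sum x_i^2\Big)^{1/2}-1+2\sum x_i$$
belongs to $\mathcal C$, and so does $g+M\phi$ for large $M$. By coordinate projection, cutoff and mollification, such functions $g$ are weak$^*$ dense in $Y^*$. Hence $\mathcal C$ separates the points of $Y$.

The operator $\delta$ is $Y_+$-convex. Every $T\in L(X,Y)$ is weakly compact, so it has separable range and vanishes at some $1_\gamma$. Then
$$\delta(x-1_\gamma)-\delta(x)\lneqq0=T(-1_\gamma).$$
Thus $\partial^e\delta(x)=\emptyset$ for every $x$.

**Example 3.3** (Uniform convexity of $X$ does not suffice in Theorem 3.1 (i)). Let $1<r<s<2$ and $X=L^r([0,1]^\Gamma)$. Independent symmetric $s$-stable variables give a linear isometry $J:\ell_s(\Gamma)\to X$ (see [2]). Order $Y=\ell_s(\Gamma)\times\mathbb R$ by the cone $\{(u,t):t\ge\|u^-\|\}$. This cone is closed and solid. It is normal, because $0\le(u,t)\le(v,t')$ implies $0\le t\le t'$ and $\|u\|\le\|v\|+2t'$. The mapping
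$$F(x):=\{(u,t):\ t\ge\|x-Ju\|\}$$
satisfies (H) at $(0,0)$ with $\varepsilon=0$.

Let $T\in L(X,Y)$, and let $h_\gamma\in L^{r'}\subseteq L^2$ represent its $\gamma$-th coordinate; primes on $r,s$ denote conjugate exponents. Averaging over signs gives $\sum\|h_\gamma\|_2^2\le\|T\|^2n^{2/s'}$ for any $n$ distinct indices. As $s'>2$, only countably many $h_\gamma$ are nonzero. Hence $TJ1_\gamma=0$ for some $\gamma$. But $(-1_\gamma,0)\in F(-J1_\gamma)$ and $(-1_\gamma,0)\lneqq0$. Therefore $\partial^eF(0,0)=\emptyset$.

**Example 3.4** (A least element cannot be replaced by a minimal one). Define $F:\mathbb R\rightrightarrows\mathbb R^2$ by
$$F(x):=\{(\max\{t^2-x,0\}^2,\,t):t\in\mathbb R\}.$$
It is $\mathbb R^2_+$-convex and connected, and $0$ is a minimal element of $F(0)$. Given $T=(T_1,T_2)$, take $x=t^2$ if $T_1\ge0$, and $x=-t^2$ otherwise. For small $t<0$, the corresponding $y\in F(x)$ satisfies $y\lneqq Tx$. So $\partial^eF(0,0)=\emptyset$.

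## 4. CONVERSE THEOREMS

In this section, $Y$ is an order unit space with unit $e$, and the domain is arbitrary. Consider the following properties of $Y$.

$(\mathrm E)_1$ For every Banach space $X$ and every $F:X\rightrightarrows Y$ satisfying (H), one has $\partial^e_\varepsilon F(\bar x,\bar y)\ne\emptyset$.

$(\mathrm E)_2$ For every Banach space $X$ and every continuous sublinear $P:X\to Y$, one has $\partial^eP(0)\ne\emptyset$.

Clearly $(\mathrm E)_1$ implies $(\mathrm E)_2$. Call a family $(f_\gamma)$ in $Y_+$ *subordinate* if each of its finite sums is at most $e$. Such a family satisfies $\|\sum c_\gamma f_\gamma\|\le\max|c_\gamma|$ for finite sums.

The next lemma builds the test operator. It combines a pushout-type quotient with a classical pair of set systems, the columns and the transversals of a square.

**Lemma 4.1.** *Let $\kappa$ be an infinite cardinal such that $Y$ does not contain $\ell_\infty(\kappa)$. There are a Banach space $X$, an operator $j\in L(Y,X)$, and a $1$-Lipschitz sublinear operator $P:X\to Y$ with the following properties.*

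(i) *For every $T\in L(X,Y)$ and every subordinate family indexed by a set of cardinality $\kappa$, one has $\inf_\gamma\|Tjf_\gamma\|=0$.*

(ii) *If $Tjk=0$ for some $k\in Y_+\setminus\{0\}$, then $T\notin\partial^eP(x)$ for every $x\in X$.*

*Proof.* Let $\Gamma=\kappa\times\kappa$. Let $\mathcal D_1$ be the set of columns $\{\alpha\}\times\kappa$. Let $\mathcal D_2$ be the set of transversals, that is, of sets meeting each column in exactly one point. Let $W$ be the $\ell_1$-sum of the spaces $\ell_\infty(D)$, $D\in\mathcal D_1\cup\mathcal D_2$. For $w=(w_D)\in W$, put
$$\lambda_D(w):=\operatorname{dist}(w_D,c_0(D)),\qquad\Lambda(w):=\sum_D\lambda_D(w),$$
$$r_\gamma(w):=\max_{i=1,2}\ \sum_{D\in\mathcal D_i,\ D\ni\gamma}\big(w_D(\gamma)-\lambda_D(w)\big).$$
The functions $\Lambda$ and $r_\gamma+\Lambda$ are sublinear and $1$-Lipschitz. For the second one, observe that each subtracted $\lambda_D$ cancels a term of $\Lambda$.

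We claim that $(r_\gamma(w))_\gamma\in c_0(\Gamma)$. The $r_\gamma$ are $2$-Lipschitz, so we may assume that only $n$ of the $w_D$ are nonzero. Call these sets $D$ active. An active column and an active transversal meet in one point. Thus, outside a finite set, one of the two sums defining $r_\gamma(w)$ has no active term, and $r_\gamma(w)\ge0$. For every $\eta>0$, the definition of $\lambda_D$ also gives $r_\gamma(w)\le n\eta$ outside a finite set. The claim follows.

For a subordinate family $f=(f_\gamma)_{\gamma\in\Gamma}$, we can therefore define
$$P_f(w):=\Lambda(w)e+\sum_{\gamma\in\Gamma}r_\gamma(w)f_\gamma .$$
Restricting the sum to a finite set $E$ gives
$$\Lambda(w)\Big(e-\sum_{\gamma\in E}f_\gamma\Big)+\sum_{\gamma\in E}\big(r_\gamma(w)+\Lambda(w)\big)f_\gamma .$$
The vectors in this expression are positive and add up to $e$. Hence it is sublinear and $1$-Lipschitz in $w$, and so is its limit $P_f$.

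Let $\tilde X$ be the $\ell_1$-sum of $Y$ and of one copy of $W$ for each subordinate family $f$ indexed by $\Gamma$. Put
$$\tilde P\big(y,(w^f)_f\big):=y+\sum_fP_f(w^f),\qquad N:=\{x\in\tilde X:\ \tilde P(x)=\tilde P(-x)=0\}.$$
By sublinearity and pointedness, $\tilde P(x+x')=\tilde P(x)$ for $x'\in N$, and $N$ is a closed subspace. So $\tilde P$ induces a $1$-Lipschitz sublinear operator $P$ on $X:=\tilde X/N$. Let $jy$ be the class of $(y,0)$. Then $P(x-jk)-P(x)=-k$, which proves (ii).

For (i), fix $T$ and a subordinate family, reindexed by $\Gamma$. Let $T_D\in L(\ell_\infty(D),Y)$ be induced by $T$ on the summand $D$ of the $f$-th copy of $W$. Suppose that a column $D$ and a transversal $D'$ meet at $\gamma$. Let $w_D=1_\gamma$ and $w_{D'}=1_\gamma$, with all other components zero. Then $P_f(\pm w)=\pm f_\gamma$. Thus $(-f_\gamma,w)\in N$, with $w$ placed in the $f$-th copy, and
$$Tjf_\gamma=T_D1_\gamma+T_{D'}1_\gamma.\tag{4.1}$$

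Assume that $\|Tjf_\gamma\|\ge2\eta>0$ for all $\gamma$. By Theorem 2.1 (ii), each column $D$ has a point $\gamma$ with $\|T_D1_\gamma\|<\eta$. Choosing one such point in each column gives a transversal $D'$. By (4.1), $\|T_{D'}1_\gamma\|>\eta$ for all $\gamma\in D'$. This contradicts Theorem 2.1 (ii). □

**Theorem 4.1.** *Let $Y$ be an order unit space that does not contain $\ell_\infty$.*

(i) *Property $(\mathrm E)_1$ holds if and only if $Y_+^{s*}\ne\emptyset$.*

(ii) *Suppose also that $Y$ is the self-adjoint part of a unital $C^*$-algebra, for instance $C(\Omega)$ with $\Omega$ compact Hausdorff. Then $(\mathrm E)_2$ holds if and only if $Y_+^{s*}\ne\emptyset$. If $Y_+^{s*}=\emptyset$, some $1$-Lipschitz sublinear operator from a Banach space into $Y$ has no efficient subgradient at any point.*

*Proof.* Sufficiency follows from Remark 2.1. Assume that $Y_+^{s*}=\emptyset$.

(i) Let $\Sigma$ be the set of states, let $X=\ell_\infty(\Sigma)$, and put $\iota y:=(\nu(y))_{\nu\in\Sigma}$. The mapping
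$$F(x):=\{y\in Y:\ \iota y\ge x\}$$
has a convex graph and the continuous selection $x\mapsto\|x\|e$. Moreover, $F(0)=Y_+$. So (H) holds at $(0,0)$ with $\varepsilon=0$.

Let $T\in L(X,Y)$, and let $(x_n)$ be bounded and disjointly supported in $X$. The pointwise sum $c\mapsto\sum c_nx_n$ is a bounded operator from $\ell_\infty$ into $X$. Theorem 2.1 (ii), applied to every subsequence, shows that $Tx_n\to0$.

Take $\psi$ from Theorem 2.2. Since $\psi\circ\iota$ is not strictly positive, it vanishes at some $k\in Y_+\setminus\{0\}$. Then $-k\in F(-\iota k)$ and $-k\lneqq0=T(-\iota k)$. Hence $\partial^eF(0,0)=\emptyset$.

(ii) Take $X,j,P$ from Lemma 4.1 with $\kappa=\aleph_0$, and let $T\in L(X,Y)$. Subsequences of subordinate sequences are subordinate, so $Tj$ maps every subordinate sequence to a null sequence.

If $(x_n)$ are pairwise orthogonal self-adjoint contractions, then $(x_n^+)$ and $(x_n^-)$ are subordinate. Therefore Theorem 2.2 applies to $S=Tj$. Its functional $\psi$ vanishes at some $k\in Y_+\setminus\{0\}$, so $Tjk=0$. Lemma 4.1 (ii) completes the proof. □

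The restriction on $\ell_\infty$ is essential, since a sufficiently large copy of $\ell_\infty(\kappa)$ produces efficient subgradients.

**Theorem 4.2.** *Let $Y$ be an order unit space and $\kappa$ an infinite cardinal.*

(i) *Suppose that some family of $\kappa$ states has no common zero in $Y_+\setminus\{0\}$. If $Y$ contains $\ell_\infty(\kappa)$, then $(\mathrm E)_1$ holds.*

(ii) *Suppose that $\kappa$ has uncountable cofinality and that $Y$ has a subordinate family of $\kappa$ nonzero elements. If $Y$ does not contain $\ell_\infty(\kappa)$, then some $1$-Lipschitz sublinear operator from a Banach space into $Y$ has no efficient subgradient at any point.*

*Thus, when both suppositions hold, each of $(\mathrm E)_1$ and $(\mathrm E)_2$ is equivalent to $Y$ containing $\ell_\infty(\kappa)$.*

*Proof.* (i) Let $J:\ell_\infty(\kappa)\to Y$ be an embedding with $\|J1_\gamma\|\ge1$. Choose states $\phi_\gamma$ with $|\phi_\gamma(J1_\gamma)|\ge1$. Apply Theorem 2.1 (i), with $\eta=1/3$, to the variations of the functionals $\phi_\gamma\circ J$, and let $\Gamma'$ be the resulting set.

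Index the given states as $(\mu_\gamma)_{\gamma\in\Gamma'}$, and put
$$\nu_\gamma:=\phi_\gamma+\frac{\mu_\gamma}{3\|J\|},\qquad Ey:=(\nu_\gamma(y))_{\gamma\in\Gamma'},\qquad J':=J|_{\ell_\infty(\Gamma')}.$$
The operator $EJ'$ lies within distance $2/3$ of the diagonal operator with entries $\phi_\gamma(J1_\gamma)$. Hence it is invertible.

With $a_\nu$ from Lemma 2.1, define
$$Tx:=J'(EJ')^{-1}\big(a_{\nu_\gamma}(x)\big)_{\gamma\in\Gamma'}.$$
Then $\nu_\gamma\circ T=a_{\nu_\gamma}$. The premise of (2.2) therefore forces $\nu_\gamma(k)=0$ for all $\gamma$. So $\mu_\gamma(k)=0$ for all $\gamma$, and $k=0$.

(ii) Take $X,j,P$ from Lemma 4.1, let $T\in L(X,Y)$, and let $(f_\gamma)$ be the given family. Suppose that $Tjf_\gamma\ne0$ for all $\gamma$. By the cofinality assumption, there is $n$ such that $\kappa$ of these vectors have norm at least $1/n$. This contradicts Lemma 4.1 (i). Hence some $Tjf_\gamma$ vanishes, and Lemma 4.1 (ii) applies. □

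**Corollary 4.1.** *Let $Y$ be one of the following spaces, with its usual order:*

- *$c(\Gamma)$ with $\Gamma$ uncountable, or $C[0,\omega_1]$;*
- *$\ell_\infty/c_0$, the bounded Borel functions on $[0,1]$, or the self-adjoint part of the Calkin algebra.*

*Every continuous convex operator from a Hilbert space into $Y$ has an efficient subgradient at every point. Some $1$-Lipschitz sublinear operator from a Banach space into $Y$ has one at no point.*

*Proof.* The first assertion is Theorem 3.1.

The first two spaces are of the form $C(\Omega)$ with $\Omega$ scattered. They are Asplund spaces and so do not contain $\ell_\infty$. They have no strictly positive functional, since $\Omega$ has uncountably many isolated points. Theorem 4.1 (ii) applies.

The other three spaces have cardinality $\mathfrak c$, so they do not contain $\ell_\infty(\mathfrak c)$. Each has $\mathfrak c$ nonzero orthogonal projections, obtained from singletons of $[0,1]$ or from an almost disjoint family of infinite subsets of $\mathbb N$. Since $\mathfrak c$ has uncountable cofinality, Theorem 4.2 (ii) applies. □

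**Remark 4.1.** Theorems 4.1 and 4.2 do not cover every order unit space. We leave open a structural description of $(\mathrm E)_1$ and $(\mathrm E)_2$ in full generality.

## 5. APPLICATION TO COMPOSITE MAPPINGS

The composition rule of [7] takes its multiplier from the strong subdifferential of the outer mapping, under a regularity assumption. Theorem 3.1 gives a one-sided rule with efficient multipliers and no such assumption.

Here $X$ is any real topological vector space, and $Z$ is a Hilbert space ordered by a convex cone $Z_+$. A mapping $H:Z\rightrightarrows Y$ is *nondecreasing* on a set if $H(z_2)\subseteq H(z_1)+Y_+$ whenever $z_1\le z_2$ in that set.

**Theorem 5.1.** *Let $Y_+$ be normal. Let $F:X\rightrightarrows Y$ and $H:Z\rightrightarrows Y$ be $Y_+$-convex, and let $G:X\rightrightarrows Z$ be $Z_+$-convex. Assume that $H$ is nondecreasing on $\operatorname{Im}G+Z_+$ and connected at some $b\in G(a)$, where $a\in\operatorname{dom}F$. Then, for $\bar y_1\in F(\bar x)$, $\bar z\in G(\bar x)$, $\bar y_2\in H(\bar z)$ and $\varepsilon\in Y_+$,*
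$$\partial^s_\varepsilon(F+H\circ G)(\bar x,\bar y_1+\bar y_2)\subseteq\bigcup_{A\in\partial^e_\varepsilon H(\bar z,\bar y_2)}\partial^e_\varepsilon(F+A\circ G)(\bar x,\bar y_1+A\bar z).$$

*Proof.* Let $B$ belong to the left side, and put $\bar y:=\bar y_1+\bar y_2$. Define $\Phi:Z\rightrightarrows Y$ by
$$\Phi(u):=\{y_1+y_2-B(x-\bar x):\ x\in X,\ y_1\in F(x),\ z\in G(x)+Z_+,\ y_2\in H(z+u)\}.$$
Its epigraph is an affine image of a convex set, so $\Phi$ is $Y_+$-convex. Taking $x=a$ and $z=b$ shows that $\Phi$ is connected at $0$. The monotonicity of $H$ and the choice of $B$ give $\bar y\in\Phi(0)\subseteq\bar y-\varepsilon+Y_+$. By Theorem 3.1, there is $A\in\partial^e_\varepsilon\Phi(0,\bar y)$.

Taking $(x,y_1,z)=(\bar x,\bar y_1,\bar z)$ in the definition of $\Phi$ shows that $A\in\partial^e_\varepsilon H(\bar z,\bar y_2)$.

Taking $u=\bar z-z$ and $y_2=\bar y_2$ shows that no $x\in X$, $y_1\in F(x)$ and $z\in G(x)$ satisfy
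$$y_1+Az-(\bar y_1+A\bar z)+\varepsilon\lneqq B(x-\bar x).$$
This means that $B\in\partial^e_\varepsilon(F+A\circ G)(\bar x,\bar y_1+A\bar z)$. □

**Remark 5.1.** Take $B=0$ and $\varepsilon=0$, and let $H$ be the indicator mapping of $-Z_+$. Under Slater's condition, a strong solution of the problem of minimizing $F(x)$ subject to $G(x)\cap-Z_+\ne\emptyset$ then gives a Pareto minimizer of an operator Lagrangian $F+A\circ G$. Positivity of $A$ is not asserted.
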